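\documentclass[journal, a4paper, 11pt, onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Tm}{T_{\mathrm{main}}}
\newcommand{\Ts}{T_{\mathrm{side}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Coded Transposes and FFT in the Minimum-Round Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fully connected one-port model, an all-to-all exchange among $K$ processors holding $n$ symbols each needs $\lceil\log_2K\rceil$ rounds. At that latency, algorithms that only forward data send about $\frac n2\log_2K$ symbols in sequence. We show that coding removes almost all of this cost without adding a round, unless $K$ is a power of two or lies just below one. Assume that local computation is exact and free and that $K$ divides $n$. For every fixed $\gamma>1/2$ and every integer $R$ with $\eps=1-K/2^R>0$, we give a linear algorithm that uses $R$ rounds and sends $O(n\log^\gamma K/\eps)$ symbols in sequence. Hence $O(n\log^\gamma K)$ symbols suffice in the minimum number of rounds for almost all $K$, and with one more round for all $K$. The same bounds hold for the FFT of length $N=nK$ when $K^2$ divides $N$ and the input is distributed by rows. The exception is necessary: when $K=2^R$, every linear $R$-round algorithm for either task sends at least $\frac n2\log_2K$ symbols in sequence.
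\end{abstract}

\section{Introduction}
A distributed Fast Fourier Transform (FFT) spends its communication on transposing a matrix, which is an all-to-all exchange. The cost of this exchange has two parts: the number of rounds $C_1$, and the number of symbols $C_2$ sent in sequence. For $K$ processors with $n$ symbols each, the algorithm of Bruck et al.~\cite{bruck} achieves the minimum $C_1=\lceil\log K\rceil$ with $C_2\approx\frac n2\log K$. (Logarithms are to base $2$.) They also showed that the factor $\log K$ cannot be avoided at this latency when blocks are forwarded. It is commonly treated as the inherent price of using the fewest rounds~\cite{traff}.

Jeong, Low and Grover~\cite{jlg} asked how much communication coding adds to the FFT. They work in this \emph{minimum-round regime}, take $\frac n2\log K$ as the built-in cost of a transpose, and conclude that encoding $o(\log K)$ parity nodes is cheap by comparison. Wang and Raviv~\cite{wr} later lowered the cost of the encoding step. In this work we examine the built-in cost itself. Can a coded FFT be as fast as possible in rounds and still communicate much less than the uncoded one?

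Without a tight limit on rounds, coding is now known to help. Lower bounds for coded transposition had been derived~\cite{adler} from the undirected multiple-unicast conjecture, which was refuted in 2026 (see \cite{zll,cao} and the references there). A finite network due to OpenAI gave a power saving in the logarithmic factor for the Fourier transform and for interchanging address fields~\cite{oaidft,lll}. Later OpenAI manuscripts, described in \cite{lll,depth}, lowered the exponent of the logarithm to any $\gamma>1/2$. The depth of the resulting Walsh--Hadamard circuits is studied in~\cite{depth}, and coding gains for completion time in a given network in~\cite{hwz}. As far as we know, none of these works reaches the minimum-round regime. There, the set of processors that a source can influence has to double in essentially every round, which leaves no time for the detours that these codes take.

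Our main tool is a way of writing the transpose as a difference of two maps. The first follows the usual hypercube schedule with no delay, but carries compressed data. The second can skip part of that schedule, and so has time to spare for coding. We run the two on disjoint sets of processors.

We obtain the following results, where $\eps=1-K/2^R$, $K$ divides $n$, and local computation is exact and free.
\begin{itemize}
\item For every fixed $\gamma>1/2$ and whenever $\eps>0$, all-to-all can be done in $R$ rounds with $C_2=O(n\log^\gamma K/\eps)$ (Theorem~\ref{thm:main}). This gives $C_2=O(n\log^\gamma K)$ in $\lceil\log K\rceil$ rounds for a set of $K$ of density one, and in $\lceil\log K\rceil+1$ rounds for every $K$. The same holds for the FFT with row-wise input and $K^2\mid N$ (Corollary~\ref{cor:fft}). Forwarding needs $(\frac12-o(1))n\log K$ at both latencies (Theorem~\ref{thm:forward}).
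\item The reduction in rounds is general. For $0<\gamma\le1$, \emph{any} family of linear all-to-all algorithms with $n=K$, $C_1=O(\log K)$ and $C_2=O(n\log^\gamma K)$ yields the bound $O(n\log^\gamma K/\eps)$ in $R$ rounds (Theorem~\ref{thm:main}).
\item Some dependence on $\eps$ is necessary. Linear algorithms for all-to-all, or for the Fourier transform with any balanced layout, have $C_2\ge\frac n2\log K$ when $\eps=0$, and $C_2\ge\frac n2\log\frac1\eps-3n$ when $\eps>0$ (Theorem~\ref{thm:lower}).
\end{itemize}
The exponent $1/2$ is inherited from the work cited above. Our contribution is that it costs no latency. The results are asymptotic, and the constants are far too large for practical use.

\section{System Model and Preliminaries}

\subsection{Distributed Computing Model}
There are $K\ge2$ processors with private memories, and no other nodes. Symbols are complex numbers (see Remark~\ref{rem:bits} for bits). Local computation and storage are not charged, and processors do not fail. An algorithm is \emph{linear} if each message and each output is a linear function of what the processor holds. It is \emph{forwarding} if each of these symbols is a copy of an input symbol.

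\subsection{Communication Model}
We use the model of \cite{bruck,jlg}. Any two processors can communicate. In a round, each processor sends at most one message and receives at most one. The schedule and the message lengths do not depend on the data. If the longest message of round $t$ has $b_t$ symbols, an algorithm with $C_1$ rounds takes time
\begin{equation*}
C_1\alpha+C_2\beta,\qquad C_2=\sum_{t=1}^{C_1}b_t,
\end{equation*}
where $\alpha$ is the time to start a message and $\beta$ is the time per symbol.

\begin{definition}[All-to-all]
Let $K\mid n$. In all-to-all$(K,n)$, each processor $x$ starts with one block of $n/K$ symbols for each processor $y$, and every block must be delivered.
\end{definition}

We use two standard algorithms~\cite{bruck}, both taking $\lceil\log p\rceil$ rounds on any number $p$ of processors. The first performs all-to-all$(p,n)$ with $C_2\le n\lceil\log p\rceil$. The second is all-gather: if the processors hold $s$ symbols in total, all of them learn these symbols with $C_2\le s\lceil\log p\rceil$. (In round $t$, processor $z$ sends all the symbols it knows to $z+2^{t-1}\bmod p$.)

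\subsection{Distributed FFT Algorithm}\label{sec:fft}
The task is to multiply a vector by $F_N=(\omega_N^{ij})$, where $N=nK$ and $\omega_N$ is a primitive $N$-th root of unity. A \emph{balanced layout} partitions the inputs among the processors, $n$ to each, and likewise the outputs.

If $K^2\mid N$, write $N=N_1N_2$ with $K\mid N_1$ and $K\mid N_2$, and fill an $N_1\times N_2$ matrix with the input, column by column. The transpose algorithm \cite[Algorithm~1]{jlg} transforms the rows, multiplies by twiddle factors, and transforms the columns. We say the input is \emph{row-wise} if each processor starts with $N_1/K$ rows. The only communication is then one all-to-all$(K,n)$, and each processor ends with $N_2/K$ columns of the output. Contiguous input requires a second all-to-all at the start.

\subsection{Operators on Distributed Arrays}
On $2^m$ processors, an \emph{array of load $n$} has entries indexed by $(x\mid y)$. Here $x\in\{0,1\}^m$ is the \emph{address} of the processor holding the entry, and the \emph{local index} $y$ takes $n$ values. A permutation of the indices acts as the linear operator that moves each entry to its new index. Products act from right to left.

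An operator has \emph{cost $(R,c)$} if a linear algorithm applies it with $C_1\le R$ and $C_2\le cn$. We allow real $R$. Costs add when operators are multiplied or added. A \emph{local} operator, which moves nothing between processors, has cost $(0,0)$. A permutation of the addresses has cost $(1,1)$. Applying one operator to $b$ arrays together multiplies $C_2$ by $b$ and leaves $C_1$ unchanged.

\begin{definition}
The \emph{transpose on $m$ bits} is $T:(x\mid y)\mapsto(y\mid x)$, where $x,y\in\{0,1\}^m$. For $R\ge m$, let $f(m,R)$ be the least $c$ such that $T$ has cost $(R,c)$.
\end{definition}

All-to-all$(2^m,n)$ consists of $n/2^m$ copies of $T$. More generally, exchanging $\ell$ address bits with $\ell$ bits of the local index consists of copies of the transpose on $\ell$ bits within disjoint groups of processors. It therefore has cost $(R,f(\ell,R))$. Exchanging one bit per round gives
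\begin{equation*}
f(\ell,\ell)\le\ell/2 .
\end{equation*}
We call this the \emph{plain} algorithm.

\section{Coded Transpose}\label{sec:split}

The idea comes from the butterfly code~\cite{acly}. Partway through the plain algorithm, view the data of a processor as a square matrix $X$. Its rows are indexed by a digit of the source address, and its columns by a digit of the destination address. The symmetric matrix $X+X^{\mathsf T}$ can be carried at about half the cost of $X$. The unwanted term $X^{\mathsf T}$ arrives at destinations that share a digit with the source. A second copy of it can therefore be delivered in fewer rounds and subtracted.

Let $m=2ta+\ell$ with positive integers $t,a,\ell$. Divide the address into fields $\mathsf P_1,\mathsf P_2,\mathsf P_0$ and the local index into fields $\mathsf L_1,\mathsf L_2,\mathsf L_0$. The fields numbered $0$ have $\ell$ bits. Each of the others has $t$ \emph{digits} of $a$ bits. Define these operators:
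\begin{itemize}
\item $T_i$ exchanges $\mathsf P_i$ with $\mathsf L_i$. The three commute, and $T=T_0T_2T_1$.
\item $T_2^{(j)}$ exchanges all digits of $\mathsf P_2$ with those of $\mathsf L_2$ except the $j$-th.
\item $\rho_j$ exchanges the $j$-th digits of $\mathsf P_1$ and $\mathsf P_2$. It permutes the addresses.
\item $\tau_j$ exchanges the $j$-th digits of $\mathsf L_1$ and $\mathsf L_2$. It is local.
\end{itemize}
Put $S_0=I$ and $S_j=(I+\tau_1)\cdots(I+\tau_j)$, and let
\begin{equation}\label{eq:parts}
\Tm=T_2T_0S_tT_1,\qquad
\Ts=T_0\sum_{j=1}^tT_2^{(j)}S_{j-1}\tau_jT_1\rho_j .
\end{equation}

\begin{algorithm}[Main Part]\label{alg:main}\mbox{}
\begin{enumerate}
\item Apply $T_1$, one digit at a time. Then apply $S_t$ locally.
\item Keep only the entries in which, for every $j$, the $j$-th digit of $\mathsf L_1$ is at most the $j$-th digit of $\mathsf L_2$. Apply $T_0$ to this subarray.
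\item Fill in the other entries so that the array is invariant under every $\tau_j$.
\item Apply $T_2$, one digit at a time.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Side Part]\label{alg:side}\mbox{}
\begin{enumerate}
\item Make $t$ copies of the array. For $j=1,\dots,t$, apply $\rho_j$ to copy $j$.
\item Apply $T_1$ to all copies together, one digit at a time. Apply $S_{j-1}\tau_j$ to copy $j$.
\item For $j=1,\dots,t$, swap digits $j$ and $t$ of $\mathsf P_2$, and also of $\mathsf L_2$, in copy $j$.
\item In all copies together, exchange the first $t-1$ digits of $\mathsf P_2$ with those of $\mathsf L_2$, one digit at a time.
\item Repeat Step 3, add the copies, and apply $T_0$ to the sum.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:split}
We have $T=\Tm-\Ts$. For any $R_a\ge a$ and $R_\ell,R'_\ell\ge\ell$, the two parts have costs
\begin{align*}
\Tm&:\ \Big(2tR_a+R_\ell,\ \ 2t\,f(a,R_a)+(3/4)^tf(\ell,R_\ell)\Big),\\
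\Ts&:\ \Big((2t-1)R_a+3t+R'_\ell,\ \ 3t+t(2t-1)f(a,R_a)+f(\ell,R'_\ell)\Big).
\end{align*}
\end{theorem}
\begin{proof}
Since $S_j-S_{j-1}=S_{j-1}\tau_j$, we have $I=S_t-\sum_jS_{j-1}\tau_j$. Hence
\begin{equation*}
T=\Tm-T_0\sum_{j=1}^tT_2S_{j-1}\tau_jT_1 .
\end{equation*}
Compare the $j$-th summand with the one in \eqref{eq:parts}. Both are tensor products over the $t$ digit positions, and their factors agree at every position other than $j$. At position $j$, write the digits of $\mathsf P_1,\mathsf P_2,\mathsf L_1,\mathsf L_2$ as $(x,u\mid w,y)$. The two factors act as
\begin{align*}
(x,u\mid w,y)&\xrightarrow{T_1}(w,u\mid x,y)\xrightarrow{\tau_j}(w,u\mid y,x)\xrightarrow{T_2}(w,x\mid y,u),\\
(x,u\mid w,y)&\xrightarrow{\rho_j}(u,x\mid w,y)\xrightarrow{T_1}(w,x\mid u,y)\xrightarrow{\tau_j}(w,x\mid y,u).
\end{align*}
They are equal, which proves the identity.

The image of $S_t$ is invariant under each $\tau_j$, and $T_0$ commutes with each $\tau_j$. So Algorithm~\ref{alg:main} computes $\Tm$. It makes $2t$ digit exchanges at full load. It applies $T_0$ to a fraction $(\frac12+2^{-a-1})^t\le(3/4)^t$ of the load.

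Algorithm~\ref{alg:side} computes $\Ts$, because Step 4 conjugated by Step 3 acts on copy $j$ as $T_2^{(j)}$. It makes $3t$ address permutations on single copies, $2t-1$ digit exchanges on $t$ copies, and one application of $T_0$.
\end{proof}

The two parts use different schedules. With one more address bit, we can run them at the same time.

\begin{corollary}\label{cor:rec}
If $m=2ta+\ell+1$, $R_a\ge\max(a,3t)$ and $R_\ell\ge\ell$, then
\begin{equation*}
f(m,2tR_a+R_\ell+2)\le 8t+6t^2f(a,R_a)+2(3/4)^tf(\ell,R_\ell)+2f(\ell,R_\ell+R_a-3t).
\end{equation*}
\end{corollary}
\begin{proof}
Pair processor $(0,x)$ with $(1,x)$, and let partners send each other all their data in the first round. The data going from pair $x$ to pair $y$ form the blocks of an all-to-all on $m-1$ bits with load $2n$. Both halves of the machine now hold its input. One half applies $\Tm$ and the other applies $\Ts$, with $R'_\ell=R_\ell+R_a-3t$. Both finish within $2tR_a+R_\ell$ rounds. In the last round, each processor sends its partner the $n$ entries that concern the partner, and then each subtracts.

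The first and last rounds contribute $2n$ to $C_2$. In the other rounds we bound the longest message by the sum of the longest messages of the two halves. The claim follows from Theorem~\ref{thm:split}, using $2+6t\le8t$ and $4t+2t(2t-1)\le6t^2$.
\end{proof}

\section{Communication Cost of the Coded Transpose}

We first give lower bounds, which show what coding has to beat and where it cannot help. We then construct an algorithm with $3\log K$ rounds, and use Section~\ref{sec:split} to remove the extra rounds.

\subsection{Lower Bounds}
Fix a schedule with $R$ rounds. Add empty messages, possibly from a processor to itself, so that every processor sends and receives exactly one message per round. A \emph{walk} starts at a processor and, in each round, either stays or follows the outgoing message. Exactly $2^R$ walks start at each processor, and exactly $2^R$ end there. In both of our tasks every processor needs data from every processor, so $2^R\ge K$.

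The first bound is a counting argument of the kind used in~\cite{bruck}.

\begin{theorem}\label{thm:forward}
A forwarding algorithm for all-to-all$(K,n)$ with $R$ rounds has
\begin{equation*}
C_2\ge n\Big(R/2-\sqrt{R(R-\log K)}\Big).
\end{equation*}
\end{theorem}
\begin{proof}
Fix a source. For each destination, choose a walk to it that follows the fewest messages. These walks give $K$ distinct strings in $\{0,1\}^R$. Let $pR$ be their average weight. Subadditivity and concavity of entropy give $\log K\le RH_2(p)\le R\big(1-(p-\frac12)^2\big)$, where $H_2$ is the binary entropy function. Thus $pR\ge R/2-\sqrt{R(R-\log K)}$. The symbols of this source are transmitted at least $npR$ times in total. All $K$ sources together account for at most $KC_2$ transmissions.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider a linear algorithm with $R$ rounds for all-to-all$(K,n)$, or for $F_N$ with any balanced layout. Let $\eps=1-K/2^R$. If $\eps=0$, then $C_2\ge\frac n2\log K$. If $\eps>0$, then $C_2\ge\frac n2\log\frac1\eps-3n$.
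\end{theorem}
\begin{proof}
For sets $\mathcal I,\mathcal O$ of processors, the submatrix of the task from the inputs of $\mathcal I$ to the outputs of $\mathcal O$ has rank at least $|\mathcal I||\mathcal O|n/K$. This is clear for all-to-all. For $F_N$, the submatrix has squared Frobenius norm $|\mathcal I||\mathcal O|n^2$, and its singular values are at most $\sqrt N$.

Let $\nu(x,y)\ge1$ count the walks from $x$ to $y$, and put $D=\eps2^R$. Then $\sum_y(\nu(x,y)-1)=D$. So at most $2D$ walks from $x$ end at a processor $y$ with $\nu(x,y)\ge2$.

Take a message in a round $t$ with $4^t\eps<1$. A walk through it consists of one of $2^{t-1}$ prefixes and one of $2^{R-t}$ suffixes. If two prefixes began at the same processor, we would have $2\cdot2^{R-t}\le2D$, which is false. So their starting points form a set $\mathcal I$ of size $2^{t-1}$. Discard each suffix whose endpoint $y$ has $\nu(x,y)\ge2$ for some $x\in\mathcal I$. At most $2^tD$ suffixes are discarded. The rest have distinct endpoints, forming a set $\mathcal O$ with $|\mathcal O|\ge2^{R-t}(1-4^t\eps)$.

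Every walk from $\mathcal I$ to $\mathcal O$ uses the chosen message, so the submatrix factors through that message. Since $K\le2^R$,
\begin{equation*}
b_t\ge\frac n2\,(1-4^t\eps).
\end{equation*}
This also holds trivially when $4^t\eps\ge1$. Reversing the walks gives the same bound for $b_{R+1-t}$.

If $\eps=0$, sum over all rounds. Otherwise let $t_0=\lfloor\frac12\log\frac1\eps\rfloor$, which is at most $R/2$ because $\eps\ge2^{-R}$. Summing over the first and last $t_0$ rounds gives $C_2\ge n(t_0-\frac43)$.
\end{proof}

\subsection{An Algorithm with $3\log K$ Rounds}\label{sec:base}

\begin{definition}
An exponent $\gamma\in(0,1]$ is \emph{attainable at stretch} $\lambda\ge1$ if $f(m,\lambda m)=O(m^\gamma)$.
\end{definition}

We need the known exponent $1/2$ in our model and with a bound on rounds, so we give a full proof. We claim no priority for its method. We know the OpenAI manuscripts with this exponent only through \cite{lll,depth}, and our argument may overlap with theirs. Changing addresses by low-rank matrices in one characteristic while coding in another is the idea of~\cite{oaidft}. Interpolation on the middle Hamming weights is from Alman and Williams~\cite{aw}. A low-rank error is corrected along a few long paths, as in~\cite{cao}. The next lemma is a form of the Frankl--Wilson construction~\cite{fw}.

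\begin{lemma}\label{lem:fw}
Let $k=2^w$ with $w\ge1$, and let $h=(w+1)^{\lceil2\sqrt w\rceil}=k^{o(1)}$. There are symmetric $k\times k$ matrices $A$ over $\F_2$ and $B$ over $\mathbb Q$, each with unit diagonal and rank at most $h$, such that $A_{ij}=0$ or $B_{ij}=0$ whenever $i\ne j$.
\end{lemma}
\begin{proof}
Index rows and columns by $\{0,1\}^w$, and let $\delta$ be the Hamming distance between $i$ and $j$. Let $q\in[\sqrt w,2\sqrt w)$ be a power of two. Put
\begin{equation*}
A_{ij}=\prod_{e\ge0:\ 2^e<q}\Big(1+\binom{\delta}{2^e}\Big)\bmod2,\qquad
B_{ij}=\prod_{1\le l\le w/q}\Big(1-\frac{\delta}{lq}\Big).
\end{equation*}
By Lucas' theorem, $A_{ij}=1$ exactly when $q\mid\delta$. In that case $B_{ij}=0$ unless $i=j$. For fixed $j$, both entries are polynomials of degree at most $2\sqrt w$ in the bits of $i$. For $A$, this holds because $\binom{\delta}{2^e}$ is an elementary symmetric polynomial in the bits of $i\oplus j$. There are at most $h$ multilinear monomials of such degree.
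\end{proof}

\begin{theorem}\label{thm:base}
Every $\gamma\in(1/2,1]$ is attainable at stretch $3$.
\end{theorem}
\begin{proof}
Let $m$ be large, let $k$ be the power of two in $(m^{1/3}/2,\,m^{1/3}]$, and let $a=\lfloor m/k\rfloor-4$. Take $A,B,h$ from Lemma~\ref{lem:fw}; then $h<k$. View $ka$ address bits as a matrix $x\in\F_2^{k\times a}$, and the corresponding local bits as $y\in\F_2^{k\times a}$. This leaves between $4k$ and $5k$ spare bits on each side, which we exchange by the plain algorithm at the very end. Name four disjoint $k$-bit fields of the spare local bits $g,g',u,z$. Write $D_g$ for the diagonal matrix with diagonal $g$.

For $M\in\F_2^{k\times k}$, let $Z(M)$ be the permutation $x\mapsto x+My$. It suffices to apply $Z(I)$, since the first and last of the steps
\begin{equation*}
(x\mid y)\to(x\mid x+y)\to(y\mid x+y)\to(y\mid x)
\end{equation*}
are local. Put $s_i=Z(e_ie_i^{\mathsf T})$, so that $Z(I)=s_1\cdots s_k$.

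\emph{Step 1: a cheap permutation.} Let $\Phi$ be the involution $x\mapsto x+D_gAD_{g'}y$. For each $g$, choose an invertible matrix $L_g$ such that $L_gD_gA$ is zero below row $h$. Exchange $g$ with $k$ spare address bits by the plain algorithm. Now $x\mapsto L_gx$ is a permutation of the addresses; apply it. In the new coordinates, $\Phi$ changes only the first $h$ rows of $x$. Exchange these rows with $ha$ bits of $y$, which makes $\Phi$ local. Apply it, and undo the three preceding steps. Thus $\Phi$ has cost
\begin{equation}\label{eq:phi}
\big(6ha+2k+2,\ \ 2f(ha,3ha)+k+2\big).
\end{equation}

\emph{Step 2: a sum of $k$ permutations.} Let $\phi_i$ flip the bit $u_i$. We show that
\begin{equation*}
H=\sum_{i=1}^k\phi_is_i
\end{equation*}
can be applied with local operations and $16h^2$ applications of $\Phi$.

Let $X_i$ be the flip of $g_i$ conjugated by $\Phi$. It flips $g_i$ and adds $e_ie_i^{\mathsf T}AD_{g'}y$ to $x$. Let $Y_j$ flip $g'_j$. The $X_i$ are commuting involutions, and so are the $Y_j$. Every $Z(M)$ commutes with all of them, and
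\begin{equation}\label{eq:comm}
X_iY_j=Z(A_{ij}e_ie_j^{\mathsf T})\,Y_jX_i .
\end{equation}
Put $W_i=[X_i,Y_i]=X_iY_i-Y_iX_i$. By \eqref{eq:comm}, $(X_iY_i)^2=(Y_iX_i)^2=s_i$, and so $W_i^2=2s_i-2I$. If $i\ne j$ and $B_{ij}\ne0$, then $A_{ij}=A_{ji}=0$. In that case $X_i$ and $Y_i$ commute with $X_j$ and $Y_j$.

Write $B=UV^{\mathsf T}$ with $k\times h$ matrices $U,V$. For any operators $G_i$ acting only on the fields $u,z$,
\begin{equation}\label{eq:sum}
\sum_iG_iW_i=\sum_{i,j}B_{ij}G_i[X_i,Y_j]
=\sum_{l=1}^h\Big[\sum_iU_{il}G_iX_i,\ \sum_jV_{jl}Y_j\Big].
\end{equation}
In each bracket, the first operator is a local operator conjugated by $\Phi$, and the second is local. So \eqref{eq:sum} takes $4h$ applications of $\Phi$.

Let $\Gamma_i$ flip $z_i$ and multiply by $(-1)^{z_1+\dots+z_{i-1}}$. Then $\Gamma_i^2=I$, and $\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i$ for $i\ne j$. Put $P_l=\sum_iU_{il}\phi_i\Gamma_iW_i$ and $P'_l=\sum_jV_{jl}\Gamma_jW_j$. Then
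\begin{align*}
\sum_{l=1}^h(P_lP'_l+P'_lP_l)
&=\sum_{i,j}B_{ij}\phi_i\big(\Gamma_i\Gamma_jW_iW_j+\Gamma_j\Gamma_iW_jW_i\big)\\
&=2\sum_i\phi_iW_i^2=4H-4\sum_i\phi_i .
\end{align*}
The left side uses $4h$ operators of the form \eqref{eq:sum}, and $\sum_i\phi_i$ is local. This proves the claim.

\emph{Step 3: from the sum to the product.} Regard $Q=\sum_i\phi_i$ and $J=\prod_i\phi_i$ as $2^k\times2^k$ matrices acting on $u$. On a Walsh character of weight $j$ they have eigenvalues $k-2j$ and $(-1)^j$. Call a weight $j$ \emph{central} if $|j-k/2|\le\Delta=\sqrt{k\ln m}$. By Hoeffding's inequality, at most a fraction $2/m^2$ of the characters have noncentral weight.

Choose polynomials $p,\psi$ of degree at most $2\Delta+1$ such that $p(k-2j)=(-1)^j$ for central $j$, and $\psi(k-2j)=0$ exactly for central $j$. The matrix $G=\psi(Q)$ is symmetric and has rank at most $2^{k+1}/m^2$. In the Walsh basis, $J-p(Q)$ is diagonal and vanishes wherever $G$ does. So $J-p(Q)=GM_0G$ for some $M_0$.

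Let $\Omega$ index a maximal independent set of columns of $G$, and let $\Pi$ be the coordinate projection onto $\Omega$. Then $G=G\Pi M_1$ for some $M_1$, and by symmetry $G=M_1^{\mathsf T}\Pi G$. Hence
\begin{equation*}
J=p(Q)+\psi(Q)\,M_2\,\psi(Q),\qquad M_2=\Pi M_1M_0M_1^{\mathsf T}\Pi .
\end{equation*}
Let $\Psi$ be the involution $x\mapsto x+D_uy$. Since $\Psi\phi_i\Psi=\phi_is_i$, conjugating by $\Psi$ gives
\begin{equation}\label{eq:prod}
J\,Z(I)=p(H)+\psi(H)\,(\Psi M_2\Psi)\,\psi(H).
\end{equation}
The operator $\Psi M_2\Psi$ reads only entries with $u\in\Omega$, and its output is zero elsewhere. It preserves $y$ and the spare address bits. It therefore becomes local if we exchange $x$ with $y$ on the subarray $u\in\Omega$. Doing and undoing this exchange by the plain algorithm has cost $(2ka,1)$, since $|\Omega|/2^k\le2/m^2$. The factor $J$ is local and is its own inverse.

\emph{Step 4: the recurrence.} By Horner's rule, \eqref{eq:prod} uses $\Phi$ at most $L=48h^2(2\Delta+1)=m^{1/6+o(1)}$ times. Also $ha=m^{2/3+o(1)}$. By \eqref{eq:phi}, the whole transpose takes at most $2m+L(6ha+2k+2)\le3m$ rounds for large $m$, and
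\begin{equation*}
f(m,3m)\le 2L\,f(ha,3ha)+m^{1/2+o(1)} .
\end{equation*}
Since $\gamma>1/2$, we have $1/6+2\gamma/3<\gamma$. So there is an $m_0\ge1$ such that, for $m\ge m_0$, both $2L(ha)^\gamma$ and the last term are at most $m^\gamma/2$. Using the plain algorithm below $m_0$, induction gives $f(m,3m)\le m_0m^\gamma$.
\end{proof}

\subsection{Removing the Extra Rounds}
From here on, we use only the fact that $\gamma$ is attainable at some stretch. In Corollary~\ref{cor:rec}, the side part is given more rounds per bit than the transpose being built. This lets us lower the stretch step by step.

\begin{lemma}\label{lem:stretch}
If $\gamma$ is attainable at some stretch, there is a constant $c$ with $f(m,\,m+c\,m^{\gamma/2})=O(m^\gamma)$.
\end{lemma}
\begin{proof}
Choose an integer $t$ so large that $\mu=3(3/4)^t$ satisfies $\mu\le1/2$ and $2t+1\le\mu^{-\gamma/2}$. Then choose $0<\theta\le1/(4t)$ with $6t^2\theta^\gamma\le(3/4)^t$. Both depend only on $\gamma$. We claim that, for each $\lambda\ge1$, attainability at stretch $\lambda+\theta/2$ implies
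\begin{equation}\label{eq:step}
f\big(m,\ \lambda m+(2t+1)m^{\gamma/2}\big)=O(m^\gamma).
\end{equation}

Suppose $f(m,(\lambda+\theta/2)m)\le c_0m^\gamma$ for all $m\ge1$. Put $\sigma_d=(2t+1)^d-1$ and $f_d(m)=f(m,\lambda m+\sigma_d)$. Let $a=\lfloor\theta m\rfloor$ and $\ell=m-1-2ta$. Choose $m_0$ such that $\ell\ge1$ and $a-3t\ge\theta m/2$ whenever $m\ge m_0$. For such $m$, apply Corollary~\ref{cor:rec} with $R_a=\lambda a+\sigma_d$ and $R_\ell=\lambda\ell+\sigma_d$. The budgets satisfy
\begin{align*}
2tR_a+R_\ell+2&=\lambda(m-1)+(2t+1)\sigma_d+2\le\lambda m+\sigma_{d+1},\\
R_\ell+R_a-3t&\ge(\lambda+\theta/2)\ell .
\end{align*}
Therefore
\begin{equation}\label{eq:fd}
f_{d+1}(m)\le(8t+2c_0)m^\gamma+6t^2f_d(a)+2(3/4)^tf_d(\ell).
\end{equation}

Let $c_1=\max(m_0,16t+4c_0)$. We show by induction on $d$ that
\begin{equation*}
f_d(m)\le c_1m^\gamma+\mu^dm\qquad\text{for all }m\ge1 .
\end{equation*}
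The plain algorithm covers $d=0$, and also $m<m_0$. Otherwise, substitute the bound for $f_d$ into \eqref{eq:fd} and use $a\le\theta m$, $\ell\le m$ and $\theta\le\theta^\gamma$. The right side is at most $(8t+2c_0+\mu c_1)m^\gamma+\mu^{d+1}m$, as required.

Now take $d=\lceil\log m/\log(1/\mu)\rceil$. Then $\mu^dm\le1$ and $\sigma_d\le(2t+1)m^{\gamma/2}$. This proves \eqref{eq:step}.

Equation \eqref{eq:step} implies attainability at stretch $\lambda+\theta/4$, since finitely many $m$ can be left to the plain algorithm. So any attainable stretch of at least $1+\theta/2$ can be lowered by $\theta/4$. After finitely many steps, $\gamma$ is attainable at stretch $1+\theta/2$. Now apply \eqref{eq:step} with $\lambda=1$.
\end{proof}

The remaining excess is small enough to be absorbed by a single side part.

\begin{lemma}\label{lem:two}
Suppose $\gamma$ is attainable at some stretch. For all large $m$, the transpose on $m$ bits can be written as $\Tm-\Ts$, where $\Tm$ has cost $(m,\,O(m^\gamma))$ and $\Ts$ has cost $(m-m^{\gamma/2},\,O(m^\gamma))$.
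\end{lemma}
\begin{proof}
With $c$ from Lemma~\ref{lem:stretch}, apply Theorem~\ref{thm:split} with
\begin{equation*}
t=\lceil\log_{4/3}m\rceil,\qquad a=\lceil(c+1)m^{\gamma/2}\rceil+3t,\qquad \ell=m-2ta,
\end{equation*}
and with $R_a=a$, $R_\ell=\ell$, $R'_\ell=\ell+c\,\ell^{\gamma/2}$. The main part has cost $(m,\,ta+1)$. The side part takes at most $m-a+3t+c\,m^{\gamma/2}\le m-m^{\gamma/2}$ rounds, and the second component of its cost is at most $3t+t^2a+O(m^\gamma)$. Finally, $t^2a=O(m^{\gamma/2}\log^2m)=O(m^\gamma)$.
\end{proof}

\subsection{The Minimum-Round Algorithm}
Corollary~\ref{cor:rec} gave half of the machine to the side part and lost a round. We now give the side part only an $O(\eps)$ fraction of the processors. The gap between $K$ and $2^R$ is enough to pay for this.

Suppose $K<2^R<4K$ and $\eps=1-K/2^R>1/\log K$, with $K$ large. Let $q=2^r$ be the least power of two that is at least $8/\eps$. Put
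\begin{equation*}
m=R-2r,\qquad \kappa=\frac{K}{q2^m}=(1-\eps)q,\qquad d=\lceil\kappa\rceil .
\end{equation*}
Then $r=O(\log\log K)$, so $r\le m^{\gamma/2}$. Also $2<\kappa\le q-8$, so $d(d+1)\le(\kappa+1)(\kappa+2)\le\kappa q$. Hence
\begin{equation}\label{eq:room}
d(d+1)2^m\le K\le dq2^m .
\end{equation}
By the first inequality, we can give distinct processors the names $(i,j,x)$, for $1\le i\le d$, $0\le j\le d$ and $x\in\{0,1\}^m$. By the second, the remaining processors can be divided into sets $\mathcal E(i,x)$ of size at most $q-d-1$. Define \emph{source groups} and \emph{destination groups} by
\begin{align*}
\mathcal S(i,x)&=\{(i,j,x):0\le j\le d\}\cup\mathcal E(i,x), &&1\le i\le d,\\
\mathcal D(j,y)&=\{(i,j,y):1\le i\le d\}\cup\{(j,0,y)\}\cup\mathcal E(j,y), &&1\le j\le d.
\end{align*}
Each family partitions the processors into sets of size at most $q$. We call the $2^m$ processors $(i,j,\cdot)$ \emph{lane} $(i,j)$.

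For $1\le i,j\le d$, let $v_{ij}$ be the array whose block $(x\mid y)$ contains all the data that $\mathcal S(i,x)$ has for $\mathcal D(j,y)$, padded with zeros to $q^2n/K$ symbols. Its load is $n'=2^Rn/K<4n$. Take $\Tm$ and $\Ts$ from Lemma~\ref{lem:two}.

\begin{algorithm}[Coded All-to-All in $R$ Rounds]\label{alg:final}\mbox{}
\begin{enumerate}
\item Run all-gather in each source group. Now lanes $(i,j)$ and $(i,0)$ both hold $v_{ij}$.
\item Do the following at the same time.
\begin{enumerate}
\item Each lane $(i,j)$ with $j\ge1$ computes $\Tm v_{ij}$.
\item Each lane $(i,0)$ computes $\Ts v_{i1},\dots,\Ts v_{id}$ together. Then, for each $y$, the processors $(1,0,y),\dots,(d,0,y)$ run a standard all-to-all that moves $\Ts v_{ij}$ from lane $(i,0)$ to lane $(j,0)$.
\end{enumerate}
\item Run all-gather on these results in each destination group, and subtract.
\end{enumerate}
\end{algorithm}

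\begin{theorem}\label{thm:main}
Let $\gamma\in(1/2,1]$, or more generally let $\gamma\in(0,1]$ be attainable at some stretch. There is a constant $c_\gamma$ such that, for all integers $K\ge2$, $R$ and $n$ with $K<2^R$ and $K\mid n$, a linear algorithm performs all-to-all$(K,n)$ with
\begin{equation*}
C_1\le R,\qquad C_2\le c_\gamma\,\frac{n\log^\gamma K}{1-K/2^R}.
\end{equation*}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:base}, it is enough to treat an attainable $\gamma$. We may assume $R\le\lceil\log K\rceil+1$, since at that value $\eps$ is already at least $1/2$. Thus $2^R<4K$. If $K$ is bounded or $\eps\le1/\log K$, the standard all-to-all meets the bound. Otherwise we use Algorithm~\ref{alg:final}.

After Step 2, the group $\mathcal D(j,y)$ holds the parts of $\Tm v_{ij}$ and $\Ts v_{ij}$ with address $y$, for every $i$. Their differences are the parts of $Tv_{ij}$ with address $y$. These contain all data addressed to the group, so the algorithm is correct.

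Steps 1 and 3 take at most $r$ rounds each. Step 2(a) takes at most $m$ rounds. Step 2(b) uses other processors and takes at most $m-m^{\gamma/2}+r\le m$ rounds. The total is at most $m+2r=R$.

Step 1 contributes at most $rqn$ to $C_2$. Step 2(a) contributes $O(n'm^\gamma)$, Step 2(b) contributes $O(dn'm^\gamma)+rdn'$, and Step 3 contributes at most $2rdn'$. Since $d\le q<16/\eps$, $r\le m^\gamma$ and $m\le\log K$, the sum is $O(n\log^\gamma K/\eps)$.
\end{proof}

\begin{corollary}\label{cor:fft}
Fix $\gamma\in(1/2,1]$. Consider all-to-all$(K,n)$, or the FFT of length $N=nK$ with $K^2\mid N$ and row-wise input.
\begin{enumerate}
\item For every $K$, we can achieve $C_1\le\lceil\log K\rceil+1$ with $C_2=O(n\log^\gamma K)$.
\item For all $K$ in a set of density one, we can achieve $C_1=\lceil\log K\rceil$ with $C_2=O(n\log^\gamma K)$.
\item If $n\beta\le\alpha(\log K)^{1/2-\eta}$ for a fixed $\eta>0$, the optimal communication time is $(1+o(1))\,\alpha\log K$.
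\end{enumerate}
\end{corollary}
\begin{proof}
By Section~\ref{sec:fft}, it suffices to treat all-to-all. In the first case $\eps\ge1/2$. For the second, only a fraction $O(1/\log R)$ of the integers $K\in(2^{R-1},2^R]$ have $\eps<1/\log R$. For the others, apply Theorem~\ref{thm:main} with an exponent strictly between $1/2$ and $\gamma$. The third claim follows from the first with an exponent below $1/2+\eta$, together with $C_1\ge\log K$.
\end{proof}

By Theorem~\ref{thm:forward}, a forwarding all-to-all can reach time $(1+o(1))\alpha\log K$ only when $n\beta=o(\alpha)$. For powers of two, Theorems~\ref{thm:lower} and~\ref{thm:main} show the effect of a single round:
\begin{equation*}
f(m,m)=m/2,\qquad f(m,m+1)\le m^{1/2+o(1)} .
\end{equation*}

\begin{remark}\label{rem:bits}
The saving does not rely on infinite precision. Only Section~\ref{sec:base} depends on the field, and it needs only that the positive integers up to $k$ are invertible. Every recursive call has at most $\log K$ address bits. So for $\gamma>1/2$, Theorem~\ref{thm:main} holds with the same constant over $\F_p$ for any odd prime $p>\log K$. Blocks of at least $\log\log K$ bits can be written over such a field with constant overhead, and they are delivered exactly.
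\end{remark}

\begin{remark}
In the fault-tolerant FFT of \cite[Algorithm~2]{jlg}, the transpose among the $K$ surviving processors can be replaced by ours with no other change. The encoding step there is charged $2(P-K)n$ symbols for $P-K$ parity nodes. Next to a forwarding transpose, this is negligible when $P-K=o(\log K)$. Next to a coded transpose with $\lceil\log K\rceil+1$ rounds, it is the dominant term as soon as $P-K\ge\log^\gamma K$ for a fixed $\gamma>1/2$.
\end{remark}

\section{Future Work}
We have not proved that the exponent $1/2$ is optimal in this model. The circuit lower bound with the same exponent reported in~\cite{depth} charges for local computation, so it does not apply directly. By Theorem~\ref{thm:main}, the best exponent of $f(m,m+1)$ equals that of $f(m,\lambda m)$ for every fixed $\lambda>1$, so it would be enough to analyze one extra round. It also remains to close the gap between the factor $1/\eps$ in Theorem~\ref{thm:main} and the term $\log(1/\eps)$ in Theorem~\ref{thm:lower}, and to find codes that give a saving on machines of realistic size.

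\end{document}
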